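# The Limits of Greedy Probabilistic Network Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

For large databases, the minimum description length (MDL) measure prefers the minimal I-map of a positive distribution to every other structure obeying the same ordering. We determine how far this property extends to the greedy algorithms K2 and K3. We characterize, by two forbidden configurations, the ordered structures that these algorithms recover in the limit for almost all probability tables. For variables with sufficiently many values, we also characterize the sequences of parents that they can add.

We then construct networks on $n$ variables, with two parents per non-root node and a large but constant number of values per variable, on which greedy search fails under every ordering. In the limit, both algorithms add at least $(1-o(1))n^2/8$ false arcs. For every database size from $n$ up to an exponential in $n$, K3 misses a constant fraction of the true adjacencies with high probability, whereas maximizing the MDL measure under a correct ordering recovers the structure. These failures persist when every table entry is changed arbitrarily by a small amount that does not depend on $n$.

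## 1 Introduction

A method for constructing a probabilistic network from a database usually has two parts: a quality measure and a search procedure. Cooper and Herskovits [7] combined a Bayesian measure with the greedy procedure K2. Bouckaert [3] substituted the MDL measure and called the result K3. He proved that the measure selects the right structure in the limit, and he tested K3 on connected structures with ten nodes and nine arcs. He asked for a study of a wider range of structures, and suggested improving the algorithms by optimizing the ordering of the variables.

Several facts about greedy search are known. Xiang, Wong and Cercone [13] showed that adding one arc at a time fails on distributions with special independencies. Ray, Sanghavi and Shakkottai [12] discuss an undirected model in which greedy search selects a false neighbor, and they repair this by pruning. On the positive side, Gao and Aragam [8] gave a condition on the distribution under which forward search needs no pruning, and they applied it to polytrees. For Ising models of bounded degree, with interaction strengths bounded above and below, Bresler [5] showed that a greedy search selects only boundedly many false neighbors. Forward search followed by deletion is correct in the limit under general conditions [6].

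These results leave two questions. On exactly which structures is forward search correct? And when it errs, is the damage small and repairable, provided that the tables are not finely tuned? In this paper, we answer the first question for any numbers of values. We answer the second negatively, by an exponential lower bound that holds throughout a box of tables of fixed width. To our knowledge, neither result was known.

Section 2 fixes the notation. Section 3 characterizes the behavior of K2 and K3 on large databases. Section 4 contains the lower bound, and Section 5 gives conclusions.

## 2 Preliminaries

Let $U$ be a set of $n$ discrete variables, where $x$ has $r_x\ge2$ values. A *probabilistic network* consists of a directed acyclic graph $B_S$ over $U$, its *structure*, and a table $P(x\mid\pi_x)$ for each variable $x$ with parent set $\pi_x$. Tables are *positive* if all their entries are. The terms *open* and *almost all* refer to the product of the simplices in which the rows lie. We write $Zy$ for $Z\cup\{y\}$. Logarithms are natural.

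A *trail* is a path in the underlying undirected graph. An interior node is *head-to-head* if both of its arcs on the trail point to it. Every node counts as its own ancestor and descendant. A trail is *active* given $Z$ if each head-to-head node has a descendant in $Z$ and no other node of the trail is in $Z$. The same definition applies to walks, which may repeat nodes. Two nodes are *d-separated* by $Z$ if no active trail joins them.

We use the following standard facts. D-separation implies conditional independence and satisfies the composition and weak union rules. Positive distributions satisfy the intersection rule [11]. For almost all tables, every conditional independence corresponds to a d-separation [10].

A *database* consists of $N$ independent cases from the network. Let $\hat H$ denote empirical entropy, and let $q_Z$ be the number of instantiations of $Z$. With a uniform prior on structures, the *MDL measure* is the sum over all variables of
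$$L(x,Z)=-N\hat H(x\mid Z)-\tfrac12q_Z(r_x-1)\log N,\tag{1}$$
where $Z$ is the parent set proposed for $x$.

Given an ordering of $U$, algorithm K3 treats each $x$ separately. Starting from $Z=\emptyset$, it adds the predecessor of $x$ that increases (1) most, and it stops when no increase is possible. K2 does the same with the Bayesian measure.

An *ideal run* for $x$ is a sequence obtained by repeatedly adding a predecessor $y$ that maximizes the conditional mutual information $I(x;y\mid Z)$, until this maximum is zero.

**Lemma 2.1** *Let the tables be positive. Almost surely, for all sufficiently large $N$, the sequences of parents added by K2 and by K3 are ideal runs.*

**Proof:** By the strong law of large numbers, $L(x,Zy)-L(x,Z)=N\,I(x;y\mid Z)+o(N)$. If $I(x;y\mid Z)=0$, then $P$ is an interior minimum of this smooth function of the distribution. By the law of the iterated logarithm, the empirical value is then $O(\log\log N/N)$, so the penalty drives the difference to $-\infty$.

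There are finitely many triples $(x,y,Z)$, which proves the claim for K3. When the relative frequencies have positive limits, the logarithm of the Bayesian measure differs from the MDL measure by $O(1)$ [3, Theorem 4.1]. So the same argument applies to K2. □

## 3 Asymptotic Behavior of K2 and K3

In this section, $B_S$ *obeys* the ordering, that is, all its arcs point forward. We fix a variable $x$ and discard all later variables, so $x$ has no children. The word *parent* refers to a parent of $x$. The other predecessors of $x$ are called *outsiders*.

### 3.1 The Possible Runs

**Definition 3.1** *A predecessor $y\notin Z$ is* unscreened at $Z$ *if it is d-separated from $x$ neither by $Z$ nor by $Zz$ for any predecessor $z\notin Zy$.*

The next lemma builds a distribution along active trails, an idea that goes back to the completeness proof for d-separation [9]. Here we must in addition keep all information away from a competing node.

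**Lemma 3.1** *Let $y$ be unscreened at $Z$, and let $z\notin Zy$ be a predecessor or a dummy isolated node. For suitable finite sets of values, there are tables on $B_S$ such that $x$ is a fair bit that is a function of $Zy$ and is independent of $Zz$.*

**Proof:** A walk that is active given $Z$ can be *wired* as follows. Each occurrence of a node without an incoming arc on the walk draws a fresh fair bit, and the bits are copied along the arcs. A head-to-head node stores only the sum modulo 2 of the two bits that reach it. This sum is copied along a shortest directed path to $Z$. The value of a variable is the tuple of everything it stores.

Then $Z$ holds exactly the sums of consecutive fresh bits. So each fresh bit is independent of $Z$, and the bits at the two ends differ by a function of $Z$. A node that is off the walk, or occurs on it only as a head-to-head node, holds a function of $Z$.

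If some trail from $y$ to $x$ is active given $Z$ and either avoids $z$ or has $z$ as a head-to-head node, then wiring it proves the lemma. Assume that there is no such trail.

Let $\rho$ be a trail from $y$ to $x$ that is active given $Zz$. By our assumption, it is not active given $Z$. So some of its head-to-head nodes are ancestors of $z$ and have no descendant in $Z$. In particular, $z$ has no descendant in $Z$.

Follow $\rho$ from $y$ to the first of these nodes, and then descend to $z$. Likewise, follow $\rho$ backward from $x$ to the last of them, and then descend to $z$. Both walks are active given $Z$ and meet $z$ only at their end, through an incoming arc. Wire them independently. They deliver bits $\alpha$ and $\beta$ to $z$, and we let $z$ store only $\gamma=\alpha+\beta$. Given $Z$, the bits $\alpha$ and $\beta$ are fair and independent. Moreover, $y$ holds $\alpha+f(Z)$ and $x$ receives $\beta+g(Z)$, for some functions $f$ and $g$.

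Now take a trail from $y$ to $x$ that is active given $Z$. By our assumption, it contains an arc leaving $z$. Since $z$ has no descendant in $Z$, this arc starts a directed path to $y$ or to $x$. Copy $\gamma$ along this path.

If the path ends in $y$, put $x=\beta+g(Z)$. If it ends in $x$, put $x=\beta+g(Z)+\gamma=\alpha+g(Z)$. In both cases $x$ is determined by $Zy$ and is independent of $(Z,\gamma)$. □

**Theorem 3.1** *Let $y_1,\dots,y_t$ be distinct predecessors of $x$, and let $Z_s=\{y_1,\dots,y_{s-1}\}$.*

*(a) If the sequence begins an ideal run for some positive tables, then each $y_s$ is unscreened at $Z_s$.*

*(b) Suppose that each $y_s$ is unscreened at $Z_s$, and that all variables have sufficiently many values, depending only on $n$. Then there is a nonempty open set of positive tables for which every ideal run begins with this sequence.*

**Proof:** (a) Write $y=y_s$ and $Z=Z_s$. Since $I(x;y\mid Z)>0$, the set $Z$ does not d-separate $y$ from $x$. If $Zz$ does, then
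$$I(x;z\mid Z)=I(x;y,z\mid Z)=I(x;y\mid Z)+I(x;z\mid Zy).$$
The choice of $y$ forces $I(x;z\mid Zy)=0$. The intersection rule now gives $I(x;y\mid Z)=0$, a contradiction.

(b) For each stage $s$ and each $z$ allowed in Lemma 3.1, take an independent copy of the network that the lemma provides for $(y_s,Z_s,z)$. In a copy of stage $s$, replace the bit of $x$ by an erasure symbol with probability $1-\varepsilon^s$, independently of everything else. Let each variable be the tuple of its values in all copies.

Conditional mutual information is additive over the copies. Given $Z_s$, copies of earlier stages contribute nothing, because their bits are determined by $Z_s$. A copy of stage $s$ contributes $\varepsilon^s\log2$ to $y_s$, at most that much to any other candidate, and zero to its own $z$. Later stages contribute $O(\varepsilon^{s+1})$.

So for small $\varepsilon$, each $y_s$ is the unique maximizer at $Z_s$, with a positive value. Give any unused values probability zero. By continuity, these finitely many strict inequalities also hold for all nearby positive tables. □

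Thus, when the numbers of values are unrestricted, the data processing inequality is the only thing that limits the mistakes of greedy search.

### 3.2 Structures That Are Recovered

**Definition 3.2** *An* obstruction at $x$ *is one of the following.*

1. *A trail between two parents that has at least one interior node, has only outsiders as interior nodes, and has at most one head-to-head node.*
2. *A pair of arcs $y\to p\leftarrow q$, where $p$ and $q$ are parents and $y$ is an outsider.*

**Lemma 3.2** *If there is no obstruction at $x$, then every outsider is d-separated from $x$ by a set of at most one parent.*

**Proof:** For a parent $p$, consider the subgraph induced by $p$ and the outsiders. Let $U_p$ be the set of outsiders that share an ancestor with $p$ in this subgraph. Equivalently, they are joined to $p$ in this subgraph by a trail without head-to-head nodes.

The sets $U_p$ are disjoint. Indeed, if $y\in U_p\cap U_q$, follow the trail from $p$ to $y$ until it first meets the trail from $q$ to $y$, and continue along the latter to $q$. This is an obstruction of the first kind.

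An outsider that lies in no $U_p$ is d-separated from $x$ by the empty set, since the part of an active trail up to its first parent would show membership. It remains to prove that $p$ d-separates each node of $U_p$ from $x$.

Suppose not. A trail that is active given $p$ must enter $x$ from another parent. So there is a trail, active given $p$, from some $y\in U_p$ to some parent $q\ne p$. Let $\rho$ be a shortest such trail. Its nodes other than $q$ are outsiders, except that $p$ may occur as a head-to-head node.

Since $y\notin U_q$, the trail $\rho$ has a head-to-head node. Let $c$ be the first one. There is a directed path from $c$ to $p$; let $p'$ be the first parent on it. Then $y\in U_{p'}$, so $p'=p$.

Let $w$ be the node after $c$ on $\rho$, so that $w\to c$. If $w$ is an outsider, then $w\in U_p$, contrary to the minimality of $\rho$. Hence $w=q$. If $c$ is an outsider, then $c\in U_p\cap U_q$, which is impossible. So $c=p$, and $p$ forms an obstruction of the second kind with its two neighbors on $\rho$. □

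**Lemma 3.3** *Suppose that there is an obstruction at $x$. For any numbers of values, there is a nonempty open set of positive tables for which every ideal run begins with an outsider.*

**Proof:** By continuity, it suffices to give tables, using only the values 0 and 1, under which $x$ is independent of each single parent but depends on an outsider $y$. Let $p$ and $q$ be the parents in the obstruction. Make all predecessors outside the obstruction constant.

For the second kind, let $y$ and $q$ be independent fair bits, and put $p=y+q$ and $x=p+q$ modulo 2.

For a trail with one head-to-head node $y$, copy an independent fair bit along each side of $y$, and put $y=x=p+q$ modulo 2.

For a trail without head-to-head nodes, let $y$ be its source if the source is interior, and any interior node otherwise. By copying along the trail, we can realize any distribution of $(p,y,q)$ in which $p$ and $q$ are independent given $y$. Let $y$ be fair. If $y=0$, put $p=q=0$; otherwise let $p$ and $q$ be independent and fair. Then $P(p,q)\ge1/8$, so we may define
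$$P(x=1\mid p,q)=\frac12+\frac{(-1)^{p+q}}{16\,P(p,q)}.$$
Now $x$ is independent of $p$ and also independent of $q$, while
$$\operatorname{Cov}(x,y)=\tfrac1{16}\sum_{p,q}(-1)^{p+q}P(y=1\mid p,q)=\tfrac1{16}\left(\tfrac15-1-1+1\right)\neq0.\qquad\square$$

**Theorem 3.2** *Let $B_S$ obey the ordering, and fix any numbers of values. The following statements are equivalent.*

*(i) For almost all tables, K3 almost surely returns $\pi_x$ for all sufficiently large $N$.*

*(ii) There is no obstruction at $x$.*

*(iii) Every outsider is d-separated from $x$ by a set of at most one parent.*

*The same holds with K2 in place of K3.*

**Proof:** Lemmas 2.1 and 3.3 show that (i) implies (ii). Lemma 3.2 shows that (ii) implies (iii).

Assume (iii), and let the outsider $y$ be d-separated from $x$ by $W\subseteq\pi_x$, where $|W|\le1$. Then $W$ also d-separates $y$ from each parent outside $W$, because an active trail to that parent would extend to $x$. By composition and weak union, $W\cup Z$ d-separates $y$ from $x$ for every $Z\subseteq\pi_x$.

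So by Theorem 3.1(a), an ideal run for positive tables contains no outsider. For almost all tables, $I(x;p\mid Z)>0$ for every parent $p\notin Z$, so the run contains all parents. Lemma 2.1 gives (i). □

Condition (iii) can be tested in polynomial time. Each obstruction gives an undirected cycle through $x$, so polytrees have none, in agreement with [8]. All test structures in [3] were polytrees, so those experiments could not have revealed errors that persist in the limit. The recovered class is much larger than the polytrees, however. For example, it contains every two-layer structure in which no two children share two parents.

### 3.3 The Effect of One Cycle

A single arc added to a polytree can change the behavior completely.

**Theorem 3.3** *For every even $n\ge4$, there is an ordered structure on $n$ binary variables with one undirected cycle, at most two parents per node, and degree at most three, with the following property. On a nonempty open set of tables, K2 and K3 almost surely give one variable at least $n/2-1$ false parents for all sufficiently large $N$.*

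**Proof:** Put $m=n/2-1$. Let $w_0,y_1,\dots,y_m$ be independent roots, with $w_0$ fair and $P(y_i=1)=1/3$. Modulo 2, put $w_i=w_{i-1}+y_i$ and $x=w_0+w_m$, with the corresponding arcs. Then $x=\sum_iy_i$.

Each $w_j$ is independent of $(y_1,\dots,y_m)$. So for every proper subset $Z$ of the $y_i$, we have $I(x;w_j\mid Z)=0$. On the other hand, $I(x;y_i\mid Z)>0$ for $y_i\notin Z$, because a sum of independent biased bits is biased. Hence every ideal run begins with all the $y_i$. Continuity and Lemma 2.1 complete the proof. □

## 4 A Lower Bound That Survives Perturbation

The open sets of Section 3 surround tables with exact cancellations, and they may shrink rapidly as $n$ grows. One could still hope that a little noise in the tables, a better ordering, or a final pruning step makes greedy search reliable. In this section, we show that for K3 none of these does.

### 4.1 The Network

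Let $n=2h+2$. The structure $B_S$ has two roots $a$ and $b$, and $2h$ *children*, each with parent set $\{a,b\}$. There are $h$ children of each of two types.

The idea is as follows. A child reports accurately on both roots. It is therefore a better choice than either root as long as the remaining uncertainties about $a$ and $b$ are comparable. Perturbations of the tables could upset this balance at an exponential rate. But type 1 is more accurate about $a$ and type 2 is more accurate about $b$, so the greedy choice itself keeps restoring the balance.

Let $T$ be a sufficiently large absolute integer constant. Choose a prime $Q\in[4e^{5T},8e^{5T}]$, and put
$$r=2^{5T}+Q^2\le e^{11T},\qquad \zeta=e^{-20T},\qquad \delta=e^{-100T}.$$
Every variable has $r$ values. The values of a root are $0,\dots,r-1$. The values of a child are the strings of $5T$ bits and the points of $\mathbb F_Q^2$.

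An instantiation $u$ of $(a,b)$ is *main* if it lies in $\{0,1\}^2$. Two main instantiations are *neighbors* if they differ in one coordinate. The other instantiations serve only to give all variables the same number of values, so that the penalty in (1) favors no candidate.

Let $\nu<1/2$ satisfy $2\sqrt{\nu(1-\nu)}=e^{-1}$. The *basic rows* of a child are defined as follows.

- For a main instantiation, a child of type 1 consists of $3T$ copies of $a$ and $2T$ copies of $b$, each flipped independently with probability $\nu$. For type 2, the two numbers are exchanged.
- Every other instantiation is assigned its own polynomial of degree at most four over $\mathbb F_Q$, and its row is uniform on the graph of that polynomial. There are enough polynomials, since $Q^5\ge r^2$.

The *central table* of a child is obtained by mixing each basic row with the uniform distribution, which gets weight $\zeta$. The central table of a root gives probability $2\delta$ to each value other than 0 and 1, and splits the rest equally. Tables are *admissible* if every entry is within $\delta$ of its central value. Different children may be perturbed differently.

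Fix admissible tables, and let $\theta_{y,u}$ be the row of child $y$ for instantiation $u$. All entries of these rows are at least $e^{-32T}$. Moreover,
$$\sum_k\sqrt{\theta_{y,u}(k)\,\theta_{y,v}(k)}\le2e^{-5T}\qquad\text{if $u\ne v$ are not neighbors.}\tag{2}$$
Indeed, for the basic rows the sum is at most $e^{-5T}$, as two of the polynomials agree in at most four points. Mixing adds at most $3\sqrt\zeta$, and the perturbation changes each entry by a factor $1+O(e^{-T})$. In the same way, the sum is at most $2e^{-2T}$ for neighbors.

### 4.2 Properties of the Network

We write $f\lesssim g$ if $f\le e^{C\sqrt T}g$ for an absolute constant $C$, and $f\approx g$ if this holds in both directions. All estimates are uniform in $h$, in the admissible tables, and in the sets involved.

For a set $Y$ of children, let $P_u^Y$ be the distribution of $Y$ given $u$. Define the overlaps
$$O_{uv}(Y)=\sum\min(P_u^Y,P_v^Y),\qquad O_a=O_{00,10}+O_{01,11},\qquad O_b=O_{00,01}+O_{10,11},$$
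where the sum runs over the instantiations of $Y$. So $O_a$ and $O_b$ measure the remaining uncertainty about $a$ and $b$. The next proof uses the tilting method of Bahadur and Ranga Rao [2].

**Lemma 4.1** *Let $y\notin Y$ be a child of type 1. Then*
$$O_a(Yy)\approx e^{-3T}O_a(Y),\qquad O_b(Yy)\approx e^{-2T}O_b(Y).$$
*For type 2, the two factors are exchanged.*

**Proof:** Fix neighbors $u$ and $v$. For a child $j$, let $d_j\in\{2T,3T\}$ be its number of copies of the root in which $u$ and $v$ differ. For $|s|\le1/T$, put
$$\Lambda_j(s)=\log\sum_k\theta_{j,u}(k)^{1/2+s}\theta_{j,v}(k)^{1/2-s},\qquad X_j(k)=\log\frac{\theta_{j,u}(k)}{\theta_{j,v}(k)}.$$
The normalized terms of this sum form the *tilted distribution*.

For the basic rows, put $\lambda=\log((1-\nu)/\nu)$. Then $\Lambda_j(s)=-d_j+d_j\log\cosh(\lambda s)$. Under the tilted distribution, $X_j$ is a sum of $d_j$ independent variables $\pm\lambda$, each with mean $\lambda\tanh(\lambda s)$.

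Now pass to the admissible rows. On bit strings, the basic entries are at least $\nu^{5T}\ge e^{-17T}$, so they change by a factor $1+O(e^{-T})$. The remaining values have tilted probability $O(\zeta e^{3T})$, and $|X_j|\le1$ on them. Hence, uniformly for $|s|\le1/T$:

- $\Lambda_j(s)=-d_j+O(1)$;
- $X_j$ has tilted mean $d_j\lambda\tanh(\lambda s)+O(Te^{-T})$;
- $X_j$ has tilted variance $\Theta(T)$ and third absolute central moment $O(T^{3/2})$.

Let $m=|Y|\ge1$, $\Lambda_Y=\sum_{j\in Y}\Lambda_j$, and $X=\sum_{j\in Y}X_j$. The derivative of the convex function $\Lambda_Y$ is the tilted mean of $X$. It is negative at $-1/T$ and positive at $1/T$. Let $s$ be the minimizer, so that $X$ has mean zero under the product of the tilted distributions. Then
$$O_{uv}(Y)=e^{\Lambda_Y(s)}\;\mathbb E\min\left(e^{(1/2-s)X},\,e^{-(1/2+s)X}\right).\tag{3}$$
The minimum lies between $e^{-|X|}$ and $e^{-|X|/4}$.

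The variance of $X$ is $\sigma^2=\Theta(mT)$. By the Berry–Esseen theorem, the distribution function of $X$ is within $C_0/\sqrt m$ of that of $\mathcal N(0,\sigma^2)$, with $C_0$ absolute. So each unit interval has probability $O(1/\sqrt m)$, and the expectation in (3) is $O(1/\sqrt m)$.

For a lower bound, consider the event $|X|\le K\sqrt T$. If $K\sqrt T\ge2\sigma$, its probability is at least $3/4$ by Chebyshev's inequality. Otherwise, its probability is at least $(c_0K-2C_0)/\sqrt m$ for an absolute $c_0>0$. So for a large absolute $K$, the expectation in (3) is at least $\frac34e^{-K\sqrt T}/\sqrt m$. We conclude that
$$O_{uv}(Y)\approx(m+1)^{-1/2}\exp\Big(\min_{|s|\le1/T}\Lambda_Y(s)\Big).$$
This also holds for $Y=\emptyset$. Adding $y$ changes the minimum by $-d_y+O(1)$, which proves the lemma. □

In particular, by induction, $O_a(Y)$ and $O_b(Y)$ are at least $2e^{-4T|Y|}$.

Now fix a child $x$. For $Z\subseteq U\setminus\{x\}$, define the *residual*
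$$R(Z)=H(x\mid Z)-H(x\mid a,b).$$
Since $I(x;z\mid Z)=R(Z)-R(Zz)$, an ideal run minimizes the residual at each step.

**Lemma 4.2** *For every set $Y$ of children other than $x$,*
$$R(Y)\approx O_a(Y)+O_b(Y),\qquad R(Ya)\ge\frac{O_b(Y)}{20},\qquad R(Yb)\ge\frac{O_a(Y)}{20}.$$

**Proof:** The residual $R(Z)$ is the sum, over the instantiations $\omega$ of $Z$, of
$$\min_\mu\sum_u\xi_u\,\mathrm{KL}(\theta_{x,u}\,\|\,\mu),\qquad \xi_u=P(u,\omega),\tag{4}$$
where $\mu$ ranges over the distributions of $x$.

For distinct main $u$ and $v$, the rows of $x$ have total variation distance at least $1-2e^{-2T}$. By Pinsker's inequality, (4) is therefore at least $\frac12\min(\xi_u,\xi_v)$. Each main instantiation has probability at least $1/5$. Taking neighbors that agree on $a$ gives $R(Ya)\ge O_{uv}(Y)/10$, and hence $R(Ya)\ge O_b(Y)/20$. The bound for $Yb$ is symmetric. Since $R(Y)\ge\max(R(Ya),R(Yb))$, we also obtain $R(Y)\gtrsim O_a(Y)+O_b(Y)$.

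For the upper bound, let $\mu$ be the row with the largest $\xi_u$. This bounds (4) by $32T\sum_{\{u,v\}}\min(\xi_u,\xi_v)$, where the sum is over pairs of distinct instantiations. Now sum over $\omega$, with $Z=Y$ and $m=|Y|$.

Pairs of neighbors contribute at most $O_a(Y)+O_b(Y)$. By (2), any other pair contributes at most $\sqrt{P(u)P(v)}\,(2e^{-5T})^m$. Two of these pairs are main, and the square roots for all the others sum to at most $r^4\sqrt{3\delta}\le1$. So the pairs that are not neighbors contribute at most $3(2e^{-5T})^m\le O_a(Y)+O_b(Y)$. □

For a child $y\notin Yx$, the two lemmas give
$$R(Y)\ge\tfrac1{10}e^{-4T|Y|},\qquad e^{-4T}R(Y)\le R(Yy)\le e^{-T}R(Y).\tag{5}$$

Call a predecessor of $x$ *available* if it has not yet been added. Call the addition of $z$ to $Y$ *nearly greedy* if $R(Yz)\le4R(Yy)$ for every available child $y$.

**Lemma 4.3** *Let $Y$ be a set of children other than $x$, and let $\Delta(Y)=\log(O_a(Y)/O_b(Y))$. Suppose that $|\Delta(Y)|\le3T/2$ and that children of both types are available. If adding $z$ is nearly greedy, then $z$ is a child and $|\Delta(Yz)|\le3T/2$.*

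**Proof:** We omit the argument $Y$ from $O_a$, $O_b$ and $\Delta$. Every available child $y$ satisfies
$$R(Yy)\lesssim e^{-2T}(O_a+O_b)\lesssim e^{-T/2}\min(O_a,O_b).$$
Adding a root leaves a residual of at least $\min(O_a,O_b)/20$. Since $T$ is large, $z$ must be a child.

By Lemma 4.1, a child of type 1 changes $\Delta$ by $-T+O(\sqrt T)$, and a child of type 2 changes it by $T+O(\sqrt T)$. This settles the case $|\Delta|\le T/4$.

Suppose that $\Delta>T/4$. A child of type 2 leaves a residual $\gtrsim e^{-2T}O_a$. A child of type 1 leaves a residual
$$\lesssim e^{-3T}O_a+e^{-2T}O_b\lesssim e^{-T/4}e^{-2T}O_a.$$
So $z$ has type 1, and $\Delta(Yz)$ lies between $-3T/4-O(\sqrt T)$ and $T/2+O(\sqrt T)$. The case $\Delta<-T/4$ is symmetric. □

Since $\Delta(\emptyset)=0$, a nearly greedy search adds no root until one of the two types is exhausted.

### 4.3 Behavior on Finite Databases

From now on $T$ is fixed, and constants may depend on it.

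**Theorem 4.1** *There are absolute constants $r,\delta,c,N_0>0$ with the following property. Let $B_S$ be the structure of Section 4.1 on $n=2h+2$ variables with $r$ values each, and let its tables be admissible. Let $N\ge\max(n,N_0)$. With probability at least $1-4/N^2$, the following statements hold simultaneously.*

*(a) For every ordering, K3 places at least $\sum_{\ell=0}^{h-1}\min(\ell,\lfloor c\log N\rfloor)$ arcs between children.*

*(b) For every ordering, at least $h-3\log_rN$ children are adjacent to neither root in the output of K3.*

*(c) For every ordering that begins with $a,b$, the structure $B_S$ is the unique maximizer of the MDL measure among all structures obeying that ordering.*

*Furthermore, almost surely, for all sufficiently large $N$ and every ordering, both K2 and K3 place at least $h(h-1)/2$ arcs between children.*

**Proof:** *Sampling error.* For a child $x$ and a set $Z$ of $m$ other variables, define
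$$G=\sum_{\text{cases}}\log\frac{P(x\mid a,b)}{P(x\mid Z)},\qquad F=\sum_{\text{cases}}\log\frac{\hat P(x\mid Z)}{P(x\mid Z)},\qquad \hat R(Z)=\frac{G-F}{N},$$
where $\hat P$ is the empirical distribution. Then $\hat R(Z)-\hat H(x\mid Z)$ does not depend on $Z$. Put $t=(m+4)\log N$.

A term $V$ of $G$ satisfies $|V|\le32T$, $\mathbb EV=R(Z)$, and $\mathbb Ee^{-V}=1$. On this range, $V^2$ is at most a constant times $e^{-V}-1+V$. Hence $\mathbb EV^2=O(R(Z))$. Bernstein's inequality gives
$$|G-NR(Z)|\le NR(Z)/2+O(t),$$
except with probability $2e^{-t}$. Markov's inequality gives $G\ge-t$, except with probability $e^{-t}$.

By the chain rule, $0\le F\le N\,\mathrm{KL}(\hat P_{xZ}\|P_{xZ})$. For a distribution on $k$ points, Agrawal [1] proved that $\mathbb E\exp(sN\,\mathrm{KL}(\hat P\|P))\le(1-s)^{-(k-1)}$ for $0\le s<1$. Taking $s=1/2$ gives
$$F\le2r^{m+1}+2t,\tag{6}$$
except with probability $e^{-t}$. This bound also applies to $x=b$ and $Z=\{a\}$.

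For each $m<n$ there are at most $n^{m+1}$ pairs $(x,Z)$. As $n\le N$, all these bounds hold together with probability at least $1-4/N^2$. We assume from now on that they do. In particular, for every child $x$,
$$|\hat R(Z)-R(Z)|\le\tfrac12R(Z)+\eta_{|Z|},\qquad \eta_m=C_1\frac{r^m+(m+4)\log N}{N},\tag{7}$$
where $C_1$ is a constant.

*The steps of K3 are nearly greedy.* By (1), adding $z$ to a set $Y$ of $m$ children increases the measure exactly when
$$\hat R(Y)-\hat R(Yz)>\frac{r^m(r-1)^2\log N}{2N}.\tag{8}$$
We claim that (8) implies $\eta_{m+1}\le e^{-5T}R(Y)$.

There is a constant $m_0$ such that $\eta_{m+1}\le\frac14e^{-5T}r^m\log N/N$ whenever $m\ge m_0$ and $N_0$ is large. By (7), the left side of (8) is at most $\frac32R(Y)+2\eta_{m+1}$. So for $m\ge m_0$ we get $R(Y)\ge r^m\log N/(3N)$, and the claim follows. For $m<m_0$, the claim holds for large $N_0$ because (5) bounds $R(Y)$ below by a constant.

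If K3 adds $z$, then $\hat R(Yz)\le\hat R(Yy)$ for every available child $y$. By (7), the claim, and (5),
$$R(Yz)\le3R(Yy)+4\eta_{m+1}\le4R(Yy).$$
So the step is nearly greedy.

Say that a child has *rank* $\ell$ if $\ell$ is the smaller of the numbers of children of the two types that precede it. By induction with Lemma 4.3, no root occurs among the first $\ell$ parents that K3 gives to a child of rank $\ell$.

Every ordering has a child of each rank $\ell=0,\dots,h-1$, namely the child at which the smaller count rises to $\ell+1$.

*Part (a).* Choose $c$ so that $e^{4Tm}$ and $r^m$ are at most $N^{1/4}$ for $m\le c\log N$. For such $m$ and any available child $y$, (5) and (7) give
$$\hat R(Y)-\hat R(Yy)\ge\tfrac14R(Y)-2\eta_{m+1}\ge\tfrac1{40}N^{-1/4}-O(N^{-3/4}).$$
For large $N_0$ this exceeds the right side of (8), so K3 does not stop. A child of rank $\ell$ therefore receives at least $\min(\ell,\lfloor c\log N\rfloor)$ children as parents.

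*Part (b).* As in [4], the penalty limits the size of parent sets. An addition lowers the empirical entropy by at most $\log r$, so adding an $(m+1)$st parent requires $r^{m+1}\le N$. Thus no variable receives more than $M=\lfloor\log_rN\rfloor$ parents.

At least $h-M$ children have rank at least $M$, and none of them receives a root as a parent. At most $2M$ of them become parents of a root. This proves (b).

*Part (c).* Fix a child $x$, and note that $\hat R(\{a,b\})\le0$. For $|Z|=m\ge3$, we have
$$N\hat R(Z)\ge-2r^{m+1}-3(m+4)\log N.$$
The penalty of $Z$ exceeds that of $\{a,b\}$ by at least $\frac14r^{m+1}\log N$. So for large $N_0$, the set $Z$ has lower quality.

For $|Z|\le2$ and $Z\ne\{a,b\}$, Lemma 4.2 gives $R(Z)\ge e^{-8T}/10$. By (7), such a set loses $\Omega(N)$ in the entropy term, while it saves only $O(\log N)$ in the penalty.

Finally, by (6), the arc $a\to b$ gains at most $2r^2+10\log N$. This is less than its cost $\frac12(r-1)^2\log N$, which proves (c).

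*The limit.* The steps of an ideal run are nearly greedy. By (5), a run that has added only children does not stop while a child is available. So by Lemma 4.3, an ideal run for a child of rank $\ell$ begins with $\ell$ children. The last statement now follows from Lemma 2.1. □

The number of false arcs in (a) has order $n\min(n,\log N)$. This is the largest possible order, since K3 gives no variable more than $\log_rN$ parents.

By (b), for $\max(n,N_0)\le N\le r^{h/6}$, the output of K3 lacks at least a quarter of the true adjacencies. Deleting or reorienting its arcs cannot restore them. Choosing the ordering from the database does not help either, since (b) holds for all orderings at once. By (c), the same databases are large enough for the measure itself.

## 5 Conclusions

The asymptotic correctness of the MDL measure extends to K2 and K3, for almost all tables, exactly on the ordered structures without an obstruction. Outside this class the errors can be large: with binary variables and one undirected cycle, nearly half of all variables can become false parents of one node.

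On the networks of Section 4, K3 misses true adjacencies under every ordering until the database is exponentially large, although the measure identifies the structure from a linear number of cases under a correct ordering. This holds for every choice of tables in a box of fixed width, and therefore also for any random perturbation within that box.

Our construction uses a very large constant number of values and a very small constant width. We have not shown that a box of fixed width exists for binary variables, and for K2 we have proved only the statements about the limit.
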